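\documentclass[12pt]{extarticle}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,hyperref}
\usepackage[shortlabels]{enumitem}
\setlist{leftmargin=*}
\allowdisplaybreaks
\newtheorem{theorem}{Theorem}
\newtheorem{conjecture}[theorem]{Conjecture}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}[lemma]{Definition}
\theoremstyle{remark}
\newtheorem*{remark*}{Remarks}
\newcommand{\R}{\mathbb{R}}
\newcommand{\p}{\mathbb{P}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cL}{\mathcal{L}}
\DeclareMathOperator{\E}{\mathbb{E}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\dis}{dis}
\numberwithin{equation}{section}

\title{Optimal linear distortion for the norm of random vectors\\ with i.i.d.\ sub-Gaussian entries}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
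\maketitle

\begin{abstract}
Random matrices nearly preserve the norm of a vector with i.i.d.\ entries. We determine how much better an arbitrary matrix can do. Let $X_1,\dots,X_p\in\R^n$ be independent, with i.i.d.\ entries from a fixed sub-Gaussian law of mean $0$, variance $1$ and fourth moment $1+\sigma^2>1$. If $m\to\infty$, $\limsup m/n<1$, $\log p=o(m)$ and $p/(mn)\to\infty$, then in probability
\[
\inf_{A\in\R^{m\times n}}\ \max_{j\le p}\left|\frac{\|AX_j\|^2}{\|X_j\|^2}-1\right|
=(1+o(1))\sqrt{2\min(\sigma^2,2)\Big(\frac1m-\frac1n\Big)\log\frac{p}{mn}} .
\]
If instead $p/(mn)\to0$, the left side is $o(m^{-1/2})$. For a single vector we find the best exponent, over all matrices, in the probability of a distortion larger than $\varepsilon$, when $\varepsilon\to0$ and $m\varepsilon^2\to\infty$. A matrix with i.i.d.\ Gaussian entries attains this exponent exactly when $\sigma^2\ge2$ and $m/n\to0$.
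\end{abstract}

\section{Introduction}

High dimensional data are often compressed by a linear map before they are stored or analyzed. The basic requirement on such a map is that it should not change Euclidean lengths by much. For $A\in\R^{m\times n}$ and $z\in\R^n$ we measure the change by the distortion
\[
\dis(A,z):=\left|\frac{\|Az\|^2}{\|z\|^2}-1\right|,\qquad \dis(A,0):=0 .
\]
The classical guarantee is the following \cite{JL}.

\begin{lemma}[Johnson and Lindenstrauss]
Let $z_1,\dots,z_p\in\R^n$, $p\ge2$ and $0<\varepsilon<1/2$. If $m\ge C\varepsilon^{-2}\log p$, where $C$ is an absolute constant, then some $A\in\R^{m\times n}$ has $\dis(A,z_j)\le\varepsilon$ for all $j$.
\end{lemma}

Duan, Popescu and Matzinger \cite{DPM} studied the case where the vector $X$ is random with i.i.d.\ entries, and $A=S/\sqrt m$ for an independent matrix $S$ with i.i.d.\ entries. For standardized sub-Gaussian variables their Theorem 1 gives
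\begin{equation}\label{eq:DPM}
\p\big(\dis(A,X)>\varepsilon\big)\le 2\exp\{-m\varepsilon^2/160\},\qquad 0<\varepsilon<1 .
\end{equation}
For $m/n\to0$ they also prove that $\|AX\|^2/n$ is asymptotically normal with variance $\sigma^2/n+2/m$, where $1+\sigma^2$ is the fourth moment of the entries of $X$. The term $2/m$ is the price of the projection.

Vectors with i.i.d.\ entries are far from arbitrary, so one may hope for a lower price. The matrix could be tailored to the law of the entries, or to the observed vectors themselves. In this paper we determine, with sharp constants, what each of these two options gains.

The known lower bounds are aimed at worst-case vectors. Jayram and Woodruff \cite{JW} and Kane, Meka and Nelson \cite{KMN} showed that a random matrix which works for every fixed vector cannot have a failure exponent of larger order than $m\varepsilon^2$ when $n$ is large. Burr, Gao and Knoll \cite{BGK} found the sharp value $m\varepsilon^2/4$, and Skorski \cite{Sk} found the smallest variance. The proof in \cite{BGK} tests the matrix on a uniform point of the sphere and relies on rotation invariance, so among product measures it covers the Gaussian one. For matrices chosen after seeing the data, the closest result is that of Larsen and Nelson \cite{LN16}. They showed that the standard basis together with $n^{2+c}$ Gaussian vectors forces $m$ to be at least of order $\min(n,\varepsilon^{-2}\log n)$. For the order of the optimal dimension on worst-case point sets, see \cite{LN17,AK,Jain}. Fitting a positive semidefinite quadratic form to random vectors, with no rank constraint, is the ellipsoid fitting problem \cite{MW,CPTX,KS}.

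\subsection{The optimal distortion problem}\label{sec:setting}

The following assumptions are in force throughout. The random variable $x$ has a fixed sub-Gaussian law $\mu$, with
\[
\E x=0,\qquad \E x^2=1,\qquad \E x^4=1+\sigma^2,\qquad \sigma>0 .
\]
It need not be symmetric or have a density. The vectors $X,X_1,\dots,X_p\in\R^n$ are independent and have i.i.d.\ entries of law $\mu$. Limits are taken along any sequence of parameters with
\[
m\to\infty,\qquad m\le(1-\gamma)n,
\]
where $\gamma\in(0,1)$ is fixed. We put
\begin{equation}\label{eq:v}
\tau^2:=\min(\sigma^2,2),\qquad v:=\tau^2\Big(\frac1m-\frac1n\Big).
\end{equation}
Thus $\gamma\tau^2\le mv\le\tau^2$.

Section~\ref{sec:one} treats a single vector. Theorem~\ref{thm:one} gives the limit of all possible improvements of \eqref{eq:DPM}:
\[
\inf_{A\in\R^{m\times n}}\p\big(\dis(A,X)>\varepsilon\big)=\exp\Big\{-(1+o(1))\frac{\varepsilon^2}{2v}\Big\}
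\qquad\text{if }\varepsilon\to0,\ m\varepsilon^2\to\infty .
\]
Keeping $m$ coordinates is optimal when $\E x^4\le3$, and a uniformly random orthogonal projection is optimal when $\E x^4\ge 3$. The constant of \cite{BGK} is the case of Gaussian entries with $m/n\to0$.

Section~\ref{sec:many} treats $p$ vectors and lets the matrix depend on them. The quantity of interest is
\[
D:=\inf_{A\in\R^{m\times n}}\ \max_{j\le p}\ \dis(A,X_j).
\]
For $\log p=o(m)$, Theorem~\ref{thm:many} shows that in probability
\[
\frac{D}{\sqrt{2v\log(p/(mn))}}\to1\quad\text{if }\frac p{mn}\to\infty,
\qquad\qquad
\sqrt m\,D\to0\quad\text{if }\frac p{mn}\to0 .
\]
So the usual scale $m^{-1/2}$ becomes unavoidable only when the number of vectors reaches the order of the number of entries of the matrix. Section~\ref{sec:discussion} discusses the assumptions and the remaining range $p\asymp mn$.

\section{Optimal concentration of the projected norm}\label{sec:one}

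This section bounds the failure probability of every matrix from below. We write $\|M\|$, $\|M\|_F$ and $\|M\|_*$ for the operator, Frobenius and nuclear norms. Positive constants $c,C$ may depend on $\mu$ and $\gamma$, and subscripts show further dependence. Inequalities involving the asymptotic parameters are asserted far enough along the sequence. We begin with the standard tools.

\begin{definition}
A random variable $\xi$ is $K$-sub-Gaussian if $\E e^{\lambda\xi}\le e^{K\lambda^2/2}$ for all $\lambda\in\R$.
\end{definition}

Let $Q=\xi^TM\xi$, where $M$ is symmetric and the vector $\xi$ has independent $K$-sub-Gaussian entries. The Hanson--Wright inequality \cite{RV} states that
\begin{equation}\label{eq:HW}
\p(|Q-\E Q|>t)\le2\exp\Big\{-c_K\min\Big(\frac{t^2}{\|M\|_F^2},\frac t{\|M\|}\Big)\Big\},\qquad t>0 .
\end{equation}
Its usual integrated forms are, for $q\ge1$ and $|\lambda|\le c_K/\|M\|$,
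\begin{equation}\label{eq:HW2}
\|Q-\E Q\|_{L^q}\le C_{K,q}\|M\|_F,\qquad
\E e^{\lambda(Q-\E Q)}\le e^{C_K\lambda^2\|M\|_F^2}.
\end{equation}
Next, let $G$ be a $k\times l$ random matrix such that $a^TGb$ is $K$-sub-Gaussian for all unit vectors $a,b$. A union bound over nets of the two spheres \cite[Section 4.4]{Ver} gives, with an absolute constant $C$,
\begin{equation}\label{eq:op}
\p\big(\|G\|^2>CK(k+l+t)\big)\le e^{-t},\qquad t>0 .
\end{equation}

The next lemma describes the matrices that turn out to be optimal. It is a routine Chernoff bound, and its Haar case is classical \cite{DG}. We allow $\ell\le n$ columns for later use.

\begin{lemma}\label{lem:base}
Let $\ell\le n$ and $m\le(1-\gamma/2)\ell$, and let $X'\in\R^\ell$ have i.i.d.\ entries of law $\mu$. If $\sigma^2\le2$, let $U=[I_m\ 0]\in\R^{m\times\ell}$. Otherwise let $U$ consist of the first $m$ rows of an independent Haar orthogonal matrix. Then for $0<\varepsilon\le c$,
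\[
\p\big(\dis(\sqrt{\ell/m}\,U,X')>\varepsilon\big)\le2\exp\Big\{-(1-C\varepsilon)\frac{\varepsilon^2}{2v}\Big\}.
\]
\end{lemma}

\begin{proof}
Suppose $\sigma^2\le2$ and put $v'=\sigma^2(1/m-1/\ell)$, so that $c/m\le v'\le v$. The event is the union of the two events
\[
\pm\sum_{i\le\ell}a_i^\pm(x_i^2-1)>\varepsilon,\qquad a_i^\pm=\frac{1_{\{i\le m\}}}m-\frac{1\pm\varepsilon}\ell .
\]
Here $|a_i^\pm|\le2/m$ and $\sigma^2\sum_i(a_i^\pm)^2=v'+\sigma^2\varepsilon^2/\ell\le(1+C\varepsilon)v'$. For small $|\lambda|$ we have $\log\E e^{\lambda(x^2-1)}\le(1+C|\lambda|)\sigma^2\lambda^2/2$. Chernoff's bound with parameter $\varepsilon/v'$ gives the claim.

If $\sigma^2>2$, condition on $X'\neq0$. The ratio $\|UX'\|^2/\|X'\|^2$ then has the same law as it has for $U=[I_m\ 0]$ and a standard Gaussian vector. This is the previous case with $\sigma^2=2$.
\end{proof}

\begin{theorem}\label{thm:one}
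Under the assumptions of Section~\ref{sec:setting}, let $\varepsilon\to0$ and $m\varepsilon^2\to\infty$.
\begin{enumerate}
\item Uniformly over all $A\in\R^{m\times n}$,
\[
\p\big(\dis(A,X)>\varepsilon\big)\ge\exp\Big\{-(1+o(1))\frac{\varepsilon^2}{2v}\Big\}.
\]
\item There is $A\in\R^{m\times n}$ with
\[
\p\big(\dis(A,X)>\varepsilon\big)\le\exp\Big\{-(1-o(1))\frac{\varepsilon^2}{2v}\Big\}.
\]
\end{enumerate}
\end{theorem}

\begin{remark*}
By conditioning, the first part also holds for every random matrix independent of $X$.

A variance computation suggests the value $v$, but it does not give the tail. The matrix $A^TA$ may have a few large eigenvalues, so $\|AX\|^2$ need not be close to normal, and its Laplace transform may be infinite at the point that Cram\'er's change of measure would use. Two-sided estimates for quadratic forms, such as \cite{La}, lose constant factors. We use instead two changes of measure built from the row space of $A$. One inflates the second moments on this space and the other deflates them. For skewed entries they also shift the mean of $X$, which can have a large effect on $\|AX\|^2$. That effect is the same for both measures, and it cancels when we compare them.
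\end{remark*}

\begin{proof}
The second part follows from Lemma~\ref{lem:base} with $\ell=n$, by fixing a suitable realization of $U$.

Suppose the first part fails. Then there are $\beta\in(0,1)$ and, along a subsequence, matrices $A$ with
\[
\p\big(\dis(A,X)>\varepsilon\big)\le\exp\{-(1+\beta)\varepsilon^2/(2v)\}.
\]
Fix $\eta\in(0,1)$, small in terms of $\beta$, $\gamma$ and $\mu$. Define
\[
M=\frac{A^TA-I_n}n,\qquad Q(z)=z^TMz,\qquad \cB=\{z:|Q(z)|>(1+\eta)\varepsilon\}.
\]
If $X\in\cB$, then $\dis(A,X)>\varepsilon$ or $\|X\|^2>(1+\eta)n$. The latter has probability at most $2e^{-c_\eta n}$, while $\varepsilon^2/v=o(n)$. Hence
\begin{equation}\label{eq:bad}
\p(X\in\cB)\le2\exp\{-(1+\beta)\varepsilon^2/(2v)\}\to0 .
\end{equation}

\medskip\noindent\emph{Moments of $Q(X)$.} Direct expansion gives
\[
\Var Q(X)=\sigma^2\sum_iM_{ii}^2+2\sum_{i\ne j}M_{ij}^2\ge\tau^2\|M\|_F^2 .
\]
So \eqref{eq:HW2} implies $\|Q(X)\|_{L^q}\le C_q\|Q(X)\|_{L^2}$. By the Paley--Zygmund inequality, $|Q(X)|\ge\frac12\|Q(X)\|_{L^2}$ with probability at least $c$. Comparing with \eqref{eq:bad}, we get
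\begin{equation}\label{eq:mom}
\|Q(X)\|_{L^q}\le C_q\varepsilon\qquad(q\ge1).
\end{equation}
In particular $\tr(A^TA)/n=1+\E Q(X)=1+o(1)$, and so $\|M\|_*\le3$.

\medskip\noindent\emph{The direction of the change of measure.} Let $P$ be an orthogonal projection of rank $m$ whose range contains the rows of $A$. Put $N=P-\frac mnI_n$, and let $d=(N_{ii})_{i\le n}$ be its diagonal. Then $\tr N=0$, $\|N\|\le1$ and
\[
\|N\|_F^2=m\Big(1-\frac mn\Big),\qquad \tr(MN)=\frac{\tr(A^TA)}n\Big(1-\frac mn\Big)=1-\frac mn+o(1).
\]
Give the indices independent uniform colors $\pi(i)\in\{1,\dots,r\}$, where $r=\lceil1/\eta\rceil$, and let $B_{ij}=N_{ij}1_{\{\pi(i)>\pi(j)\}}$. The mean of $2\tr(MB)$ is $(1-1/r)\sum_{i\ne j}M_{ij}N_{ij}$, and this last sum is at most $2\|M\|_*\le6$ in absolute value. We may therefore fix a coloring with
\begin{equation}\label{eq:gain}
\sum_iM_{ii}d_i+2\tr(MB)\ge1-\frac mn-6\eta-o(1).
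\end{equation}
Relabel the coordinates so that $\pi$ is nondecreasing. Then $B$ is strictly lower triangular. Its rows and columns have norm at most $1$. It is a sum of $r$ submatrices of $N$, so $\|B\|\le r$. Also $2\|B\|_F^2+\|d\|^2\le\|N\|_F^2\le m$, which gives
\begin{equation}\label{eq:cost}
\|B\|_F^2+\|d\|^2/\sigma^2\le\|N\|_F^2/\tau^2 .
\end{equation}

\medskip\noindent\emph{Two perturbations of $X$.} Approximating $x$ and $(x^2-1)/\sigma^2$ in $L^2(\mu)$ and rescaling, choose bounded functions $\phi,\psi$ with $\E\phi(x)=\E\psi(x)=0$ and
\[
\E x\phi(x)=\E x^2\psi(x)=1,\qquad \E\phi(x)^2\le1+\eta,\qquad\E\psi(x)^2\le(1+\eta)/\sigma^2 .
\]
Put
\[
s_0=\frac{(1+\beta/4)\,\varepsilon}{1-m/n},\qquad R=s_0^{-1/2},\qquad
I=\frac{s_0^2\|N\|_F^2}{2\tau^2}=\Big(1+\frac\beta4\Big)^2\frac{\varepsilon^2}{2v}.
\]
Note that $s_0\to0$ and $R\to\infty$. The function $g(t)=R\sin(t/R)-t$ satisfies
\[
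|g(t)|\le t^2/(2R),\qquad |g'(t)|\le|t|/R,\qquad|g''(t)|\le1/R .
\]
Write $X=(x_1,\dots,x_n)^T$, apply $\phi$ entrywise, and define
\[
b=B\phi(X),\qquad\Delta_i=g(b_i)-\E g(b_i),\qquad\tilde b=b+\Delta,\qquad h_i(t)=\tilde b_i\phi(t)+d_i\psi(t).
\]
We have $\E b_i^2\le2$ and $\E\|b\|^2\le m$. The variable $\tilde b_i$ is the centered version of $R\sin(b_i/R)$, and it depends only on $x_1,\dots,x_{i-1}$. Thus $\int h_i\,d\mu=0$ and $|s_0h_i|\le C_\eta\sqrt{s_0}=o(1)$.

For $s=\pm s_0$ we generate $X$ together with a vector $X^s=(x_1^s,\dots,x_n^s)^T$, one coordinate at a time. Let $\cF_i$ be generated by the first $i$ coordinates of both. Given $\cF_{i-1}$, let $x_i$ have law $\mu$, let $x_i^s$ have law $(1+sh_i)\,d\mu$, and couple the two maximally. Then $X$ has its original law, and $\p(x_i^s\ne x_i)=o(1)$ uniformly in $i$. Put
\[
\cL=\prod_{i=1}^n\big(1+sh_i(x_i^s)\big).
\]
We need four properties of this construction. The last two hold for both signs of $s$.
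\begin{enumerate}[label={(\arabic*)}]
\item $\E\langle a,\Delta\rangle^2=o(1)$, uniformly over unit vectors $a$.
\item $\E Q(X^{s_0})-\E Q(X^{-s_0})\ge2s_0\big(1-m/n-6\eta-o(1)\big)$.
\item $\E\cL^\eta\le\exp\{\eta(1+C\eta)I\}$.
\item $\E\big[|Q(X^s)|\,1_{\{X^s\in\cB\}}\big]=o(\varepsilon)$.
\end{enumerate}
We verify them in order.

\begin{enumerate}[label={(\arabic*)}]
\item By Taylor's formula, resampling $x_j$ changes $\sum_ia_ig(b_i)$ by at most
\[
C_\eta\Big|\sum_ia_ig'(b_i)B_{ij}\Big|+\frac{C_\eta}R\sum_i|a_i|B_{ij}^2 .
\]
The matrix $(B_{ij}^2)$ has row and column sums at most $1$, so its operator norm is at most $1$. The Efron--Stein inequality \cite[Theorem 3.1]{BLM} bounds the variance by half the expected sum over $j$ of the squared changes. Hence
\[
\E\langle a,\Delta\rangle^2\le C_\eta\|B\|^2\sum_ia_i^2\,\E g'(b_i)^2+\frac{C_\eta}{R^2}\le\frac{C_\eta}{R^2}.
\]

\item Let $y_i=\tilde b_i+d_i\E x\psi(x)$. Then
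\[
\E[x_i^s\mid\cF_{i-1}]=sy_i,\qquad \E(x_i^s)^2=1+sd_i .
\]
The entries of $\xi=X^s-sy$ are martingale differences, with $\E\xi_i^2=1+sd_i-s^2\E y_i^2\le2$. Expanding $Q(\xi+sy)$ gives
\begin{equation}\label{eq:expand}
\E Q(X^s)=\tr M+s\sum_iM_{ii}d_i+2s\,\E\xi^TM(b+\Delta)+s^2\sum_{i\ne j}M_{ij}\E y_iy_j .
\end{equation}
The vector $y$ is the same function of $X$ for both signs of $s$. So the first and last terms are equal for $s=s_0$ and $s=-s_0$.

Diagonalizing $M$, and using the Cauchy--Schwarz inequality and (1), we get
\[
|\E\xi^TM\Delta|\le\|M\|_*\sup_{\|a\|=1}\big(2\,\E\langle a,\Delta\rangle^2\big)^{1/2}=o(1).
\]
The variables $\phi(x_j)$ are martingale differences for the same filtration. Hence $\E\xi_i\phi(x_j)=0$ for $i\ne j$. By the coupling,
\[
\E\xi_i\phi(x_i)=1+\E(x_i^s-x_i)\phi(x_i)=1+o(1)
\]
uniformly in $i$. Since $\sum_i|(MB)_{ii}|\le\|M\|_*\|B\|\le3r$, it follows that $\E\xi^TMb=\tr(MB)+o(1)$. Now subtract the two versions of \eqref{eq:expand} and apply \eqref{eq:gain}.

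\item Put $w_i=\int h_i^2\,d\mu$ and $W=\sum_iw_i$. Then
\[
W\le(1+\eta)\big(\|\tilde b\|^2+\|d\|^2/\sigma^2\big)+C|\langle b,d\rangle|+C|\langle\Delta,d\rangle| .
\]
From $|\tilde b_i|\le|b_i|+\E b_i^2/(2R)$ we get $\|\tilde b\|\le\|b\|+\sqrt m/R$. Moreover,
\[
|\langle\Delta,d\rangle|\le\frac{\|b\|^2+m}{2R},\qquad C|\langle b,d\rangle|\le\eta m+C_\eta\frac{\langle b,d\rangle^2}m .
\]
Therefore
\[
W\le W':=(1+2\eta)\big(\|b\|^2+\|d\|^2/\sigma^2\big)+C_\eta\frac{\langle b,d\rangle^2}m+2\eta m .
\]
We have $\E\langle b,d\rangle^2\le2r^2m$ and $\|N\|_F^2\ge\gamma m$. So \eqref{eq:cost} gives $\E W'\le(1+C\eta)\|N\|_F^2/\tau^2$. Up to an additive constant, $W'$ is a quadratic form in $\phi(X)$, with operator norm at most $C_\eta$ and squared Frobenius norm at most $C_\eta m$. Take $\lambda=\eta(1+3\eta)s_0^2$, which tends to $0$. By \eqref{eq:HW2},
\[
\E e^{\lambda W}\le\exp\{\lambda\E W'+C_\eta\lambda^2m\}\le\exp\{2\eta(1+C\eta)I\}.
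\]
For small $|t|$ we have $(1+t)^{1+2\eta}\le1+(1+2\eta)t+\eta(1+3\eta)t^2$. Hence
\[
\E\big[(1+sh_i(x_i^s))^{2\eta}\mid\cF_{i-1}\big]=\int(1+sh_i)^{1+2\eta}\,d\mu\le e^{\lambda w_i}.
\]
As $w_i$ is $\cF_{i-1}$-measurable, this implies $\E\cL^{2\eta}e^{-\lambda W}\le1$. The Cauchy--Schwarz inequality now gives $\E\cL^\eta\le(\E e^{\lambda W})^{1/2}$, as required.

\item Integrating out the coordinates from last to first shows that $\E[f(X^s)/\cL]=\E f(X)$ for every $f\ge0$. Let $q=(1+\eta)/\eta$. By H\"older's inequality and (3),
\[
\E f(X^s)\le\big(\E f(X)^q\big)^{1/q}\big(\E\cL^\eta\big)^{1/(1+\eta)}\le\Big(e^{(1+C\eta)I}\,\E f(X)^q\Big)^{1/q}.
\]
Take $f=|Q|1_\cB$. By H\"older's inequality, \eqref{eq:bad} and \eqref{eq:mom},
\[
\E f(X)^q\le\|Q(X)\|_{L^{q/\eta}}^q\,\p(X\in\cB)^{1-\eta}\le C_\eta\varepsilon^q\exp\Big\{-(1-\eta)(1+\beta)\frac{\varepsilon^2}{2v}\Big\}.
\]
For small $\eta$ we have $(1+C\eta)(1+\beta/4)^2<(1-\eta)(1+\beta)$. Since $\varepsilon^2/v\to\infty$, property (4) follows.
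\end{enumerate}

By (4) and the definition of $\cB$, we have $|\E Q(X^{\pm s_0})|\le(1+\eta+o(1))\varepsilon$. Inserting this in (2) and passing to the limit gives
\[
\Big(1+\frac\beta4\Big)\Big(1-\frac{6\eta}\gamma\Big)\le1+\eta .
\]
This is false for small $\eta$, and the contradiction proves the first part.
\end{proof}

\section{Optimal distortion of many random vectors}\label{sec:many}

Consider first a matrix that is independent of the data. Let $p\to\infty$ with $\log p=o(m)$, and take $\varepsilon=\sqrt{2av\log p}$ for a fixed $a>0$. By Theorem~\ref{thm:one}, the smallest failure probability for one vector is $p^{-a+o(1)}$. If $a>1$, a union bound shows that a suitable matrix succeeds on all $p$ vectors with probability tending to one. If $a<1$, any matrix does so with probability at most $(1-p^{-a+o(1)})^p\to0$. The best distortion available without looking at the data is therefore
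\begin{equation}\label{eq:oblivious}
(1+o(1))\sqrt{2v\log p}.
\end{equation}
We now show that looking at the data replaces $p$ by $p/(mn)$.

\subsection{Matrices adapted to the data}

\begin{theorem}\label{thm:many}
Under the assumptions of Section~\ref{sec:setting}, let $\log p=o(m)$ and
\[
D=\inf_{A\in\R^{m\times n}}\ \max_{j\le p}\ \dis(A,X_j).
\]
\begin{enumerate}
\item If $p/(mn)\to\infty$, then $D\big/\sqrt{2v\log(p/(mn))}\to1$ in probability.
\item If $p/(mn)\to0$, then $\sqrt m\,D\to0$ in probability.
\end{enumerate}
\end{theorem}

\begin{remark*}
The lower bound follows the plan of \cite{LN16}: prove a bound for one matrix, then make it uniform. Counting sign patterns, in place of a net of matrices, lets us do this for any $p$ with $p/(mn)\to\infty$.

For the upper bound we start from the matrix of Lemma~\ref{lem:base} and allow it to fail on $o(mn)$ vectors. We repair these in stages, each time using a new block of columns. A repair disturbs all the other vectors, but few of them are pushed out of the allowed range. Correcting the violated constraints with fresh blocks of coordinates is an idea of Kim and Roche \cite{KR} for the binary perceptron. Here the constraints are quadratic. Each repair therefore also adds nearly the same amount to all squared norms, which we remove by rescaling.
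\end{remark*}

\begin{proof}[Proof of the lower bound]
We use two published results.
\begin{itemize}
\item Any $r\ge l$ real polynomials of degree at most $2$ in $l$ variables have at most $(16er/l)^l$ sign patterns in $\{-,0,+\}^r$. This is Warren's theorem \cite{Wa}, in the form given in \cite{GJ}.
\item Let a class of sets, with the usual measurability, have VC dimension at most $V$, and let $0<\delta<1/2$. If $p\ge C\delta^{-1}V\log(1/\delta)$, then with probability at least $1-e^{-V}$ an i.i.d.\ sample of size $p$ meets every set in the class of probability greater than $\delta$ \cite{HW,BEHW}.
\end{itemize}
Let $\Lambda=\log(p/(mn))\to\infty$. Fix $\beta\in(0,1/2)$ and put $\varepsilon=\sqrt{2(1-2\beta)v\Lambda}$. Consider the semialgebraic family of sets
\[
T_A=\{z:\dis(A,z)>\varepsilon\},\qquad A\in\R^{m\times n}.
\]
Whether $z\in T_A$ is decided by the signs of $\|Az\|^2-(1\pm\varepsilon)\|z\|^2$, which are two quadratic polynomials in the entries of $A$. If $k\ge mn$ points are shattered, then $2^k\le(32ek/(mn))^{mn}$. So the VC dimension is at most $10mn$.

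We have $\varepsilon\to0$ and $m\varepsilon^2\to\infty$. By Theorem~\ref{thm:one}, every $T_A$ has probability greater than $\delta=e^{-(1-\beta)\Lambda}$. Also $p\delta=mne^{\beta\Lambda}$, which eventually exceeds any constant multiple of $mn\Lambda$. Hence, with probability at least $1-e^{-mn}$, every $T_A$ contains some $X_j$. On this event $D\ge\varepsilon$.
\end{proof}

\begin{proof}[Proof of the upper bounds]
We treat both parts together. Fix $\beta\in(0,1)$, and then a small $\theta_0>0$. In this proof $c$ and $C$ may depend on $\beta$, but not on $\theta_0$ or on the stage $s$. Put
\[
L=\log\Big(e+\frac p{mn}\Big),\qquad u=\sqrt{mL},\qquad\theta_s=2^{-s}\theta_0,\qquad k_s=mn\,\theta_s^8\,e^{-\beta L}.
\]
Then $1\le L=o(m)$ and $p\le mne^L$. Let $s_*\ge0$ be the number of indices $s\ge1$ with $k_s\ge1$. This will be the number of stages. If $s_*\ge1$, then $mn\le n^2$ gives
\begin{equation}\label{eq:poly}
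L\le C\log n,\qquad p\le n^C,\qquad s_*\le\log n,\qquad\theta_s\ge n^{-1/4}\quad(1\le s\le s_*).
\end{equation}
The tolerances are $t_s=t_{s-1}+\theta_s^{1/4}$, starting from
\[
t_0=\sqrt{2(1+3\beta)mv}\quad\text{in part 1},\qquad t_0=0\quad\text{in part 2}.
\]

For $1\le s\le s_*$ let $n_s=\lceil\theta_sn\rceil$. Put $\ell_0=n-\sum_sn_s$ and $\ell_s=\ell_{s-1}+n_s$, so that $\ell_{s_*}=n$. Since $\ell_0\ge(1-2\theta_0)n$, Lemma~\ref{lem:base} applies with $\ell=\ell_0$. Let $U$ be the matrix of that lemma. Let $X_j^s$ consist of the first $\ell_s$ coordinates of $X_j$, and put
\[
Y_j=UX_j^0,\qquad\rho_j^s=\|X_j^s\|^2/\ell_s .
\]
We will choose matrices $H_s\in\R^{m\times n_s}$, where $H_s$ depends only on $U$ and $X_1^s,\dots,X_p^s$. The images, their common scale, their errors and the excess over the tolerance are
\begin{align*}
V_j^s&=[U\ H_1\ \cdots\ H_s]\,X_j^s,&\kappa_s&=m+\sum_{i=1}^s\|H_i\|_F^2,\\
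r_j^s&=\|V_j^s\|^2-\kappa_s\rho_j^s,&w_j^s&=\big(|r_j^s|/u-t_s\big)_+ .
\end{align*}
We claim that with probability at least $1-\theta_0-o(1)$ the following hold for all $0\le s\le s_*$.
\begin{enumerate}[label={(\arabic*)}]
\item $\Phi_s:=\sum_{j}e^{w_j^s}1_{\{w_j^s>0\}}\le k_{s+1}$.
\item $uw_j^s\le\theta_s^{1/4}m$ for every $j$.
\item $\|V_j^s-Y_j\|\le4\sqrt m\sum_{i=1}^s\theta_i^{1/4}$ for every $j$, and $\kappa_s\le m\big(1+\sum_{i=1}^s\theta_i\big)$.
\end{enumerate}
Note that $\sum_{i\ge1}\theta_i^{1/4}\le6\theta_0^{1/4}$. For small $\theta_0$, property (3) thus gives $\|V_j^s-Y_j\|\le\sqrt m/10$ and $\kappa_s\le2m$.

\medskip\noindent\emph{The initial matrix.} Let $\omega=((1+\log p)/m)^{1/4}$, which tends to $0$. Let $\cE_0$ be the event that
\[
\dis(\sqrt{\ell_0/m}\,U,X_j^0)\le\omega,\qquad|\rho_j^0-1|\le\omega\qquad\text{for all }j,
\]
and that for every nonempty $J\subset\{1,\dots,p\}$,
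\begin{equation}\label{eq:subsets}
\Big\|\sum_{j\in J}Y_jY_j^T\Big\|\le C\Big(m+|J|\log\frac{ep}{|J|}\Big).
\end{equation}
The first two conditions hold with probability $1-o(1)$, by Lemma~\ref{lem:base} and \eqref{eq:HW}. For \eqref{eq:subsets}, condition on $U$ and apply \eqref{eq:op} to the matrix with columns $Y_j$, $j\in J$, taking $t=m+2|J|\log(ep/|J|)$. The failure probabilities sum to at most $e^{-m}$. So $\p(\cE_0)\to1$.

We have $|r_j^0|=m\rho_j^0\dis(\sqrt{\ell_0/m}\,U,X_j^0)$. On $\cE_0$, therefore, $\|Y_j\|^2=(1+o(1))m$ uniformly in $j$, and (2) and (3) hold for $s=0$. Lemma~\ref{lem:base} also gives, for all $y\ge0$,
\[
\p\big(\cE_0,\ |r_j^0|>yu\big)\le2e^{-ay^2},\qquad a=(1-o(1))\frac L{2mv}\ge c .
\]
Only distortions below $\omega$ matter here, so the $o(1)$ is uniform in $y$. Consequently
\[
\E[\Phi_01_{\cE_0}]\le2pe^{-at_0^2}\Big(1+\int_0^\infty e^{w-aw^2}dw\Big)\le Cpe^{-at_0^2}.
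\]
In part 1 this is at most $Cmne^{-2\beta L}$, and $L\to\infty$. In part 2 it is $o(mn)$, and $L\to1$. In both cases it is $o(k_1)$. Markov's inequality gives (1) for $s=0$ with probability $1-o(1)$.

\medskip\noindent\emph{The repair at stage $s$.} Let $1\le s\le s_*$. Suppose that $\cE_0$ occurs and that (1)--(3) hold at stage $s-1$. Otherwise the construction has failed, and we set $H_s=0$. Write $\theta=\theta_s$ and $w_j=w_j^{s-1}$. Let $Z_j\in\R^{n_s}$ be the next block of coordinates of $X_j$. These vectors are independent of everything used so far.

By (3), the function $\alpha\mapsto\|V_j^{s-1}+\alpha Y_j\|^2$ has derivative at least $m$ on $[-1/4,1/4]$. By (2), we can therefore choose $\alpha_j$ with $|\alpha_j|\le uw_j/m$ such that
\begin{equation}\label{eq:aim}
\tilde V_j:=V_j^{s-1}+\alpha_jY_j,\qquad\tilde r_j:=\|\tilde V_j\|^2-\kappa_{s-1}\rho_j^{s-1}
\qquad\text{satisfy}\qquad|\tilde r_j|\le t_{s-1}u .
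\end{equation}
Take the choice with the smallest $|\alpha_j|$. By (1) we have $w_j\le2\log n$, so
\begin{equation}\label{eq:alpha}
|\alpha_j|\le\min\Big(2\theta^{1/4},\ 2\sqrt{L/m}\,\log n\Big).
\end{equation}
Define
\[
H_s=H=\frac1{n_s}\sum_{j=1}^p\alpha_jY_jZ_j^T .
\]

\medskip\noindent\emph{The repair has small operator norm.} For integers $i\ge0$ let $J_i=\{j:w_j>i\}$. By (1), $|J_i|\le k_se^{-i}$, and $J_i$ is empty for $i>2\log n$. The inequality $z\log(ep/z)\le zq+pe^{-q}$ holds for all $z>0$ and $q\in\R$. Taking $q=i+\log(mne^L/k_s)$ gives, for nonempty $J_i$,
\[
|J_i|\log\frac{ep}{|J_i|}\le k_se^{-i}\big(1+i+2L+8\log(1/\theta)\big).
\]
Since $w_j^2\le\sum_{i\ge0}(2i+1)1_{\{j\in J_i\}}$, we deduce from \eqref{eq:subsets} that
\[
\Big\|\sum_jw_j^2Y_jY_j^T\Big\|\le Cm\log^2n+Ck_s\big(L+\log(1/\theta)\big)\le Cm\log^2n+C\frac{mn\theta^7}L .
\]
Recall that $\alpha_j^2\le w_j^2L/m$. Given the past, $H$ thus satisfies the hypothesis of \eqref{eq:op} with
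\[
K=\frac C{n_s^2}\Big\|\sum_j\alpha_j^2Y_jY_j^T\Big\|\le\frac C{\theta^2n^2}\big(L\log^2n+n\theta^7\big).
\]
Take $t=n$ in \eqref{eq:op} and use \eqref{eq:poly}. Outside an event of probability $e^{-n}$,
\begin{equation}\label{eq:H}
\|H\|^2\le C\frac{L\log^2n}{n\theta^2}+C\theta^5\le\theta,\qquad\text{and hence}\qquad\|H\|_F^2\le m\theta .
\end{equation}

\medskip\noindent\emph{Property (3).} We have $n_s\ge n^{3/4}$. By \eqref{eq:HW}, outside an event of probability $2pe^{-cn^{1/4}}$,
\begin{equation}\label{eq:Z}
\big|\|Z_j\|^2/n_s-1\big|\le n^{-1/4}\qquad\text{for all }j .
\end{equation}
Let $G_j=H-\alpha_jY_jZ_j^T/n_s$. The pair $(G_j,\tilde V_j)$ does not involve $Z_j$, and
\begin{equation}\label{eq:V}
V_j^s=\tilde V_j+G_jZ_j+\alpha_j\big(\|Z_j\|^2/n_s-1\big)Y_j .
\end{equation}
When \eqref{eq:H} and \eqref{eq:Z} hold, \eqref{eq:alpha} gives
\begin{equation}\label{eq:G}
\|H-G_j\|_F\le C\sqrt L\,n^{-3/8}\log n\le\sqrt\theta,\qquad\|G_j\|^2\le4\theta .
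\end{equation}
A matrix $G$ with $m$ rows and $\|G\|^2\le4\theta$ has $\|G\|_F^2\le4m\theta$ and $\|G^TG\|_F^2\le16m\theta^2$. Apply \eqref{eq:HW} to $Z_j$, conditionally on everything else, on the event $\|G_j\|^2\le4\theta$. Outside a further event of probability $2pe^{-cm/\sqrt\theta}$,
\begin{equation}\label{eq:GZ}
\|G_jZ_j\|^2\le\sqrt\theta\,m\qquad\text{for all }j .
\end{equation}
Let $\cE$ be the event that the hypotheses of this stage hold, together with \eqref{eq:H}, \eqref{eq:Z} and \eqref{eq:GZ}. On $\cE$ we have $\|V_j^s-V_j^{s-1}\|\le4\theta^{1/4}\sqrt m$ and $\kappa_s-\kappa_{s-1}\le m\theta$. This is (3).

\medskip\noindent\emph{Properties (1) and (2).} Put $\zeta_j=r_j^s-\tilde r_j$. By \eqref{eq:aim},
\begin{equation}\label{eq:w}
w_j^s\le\big(|\zeta_j|/u-\theta^{1/4}\big)_+ .
\end{equation}
On $\cE$, the last term of \eqref{eq:V} changes $\|V_j^s\|^2$ by at most $Cun^{-1/4}\log n$. By \eqref{eq:G}, the same bound holds for $\big|\|H\|_F^2-\|G_j\|_F^2\big|$. Hence
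\begin{align*}
|\zeta_j|\le{}&2|\langle G_j^T\tilde V_j,Z_j\rangle|+\big|\|G_jZ_j\|^2-\|G_j\|_F^2\big|\\
&+m\theta|\rho_j^s-1|+2m|\rho_j^s-\rho_j^{s-1}|+Cun^{-1/4}\log n .
\end{align*}
The last term is at most $\theta^{1/4}u/2$, by \eqref{eq:poly}.

For the first two terms, condition on everything except $Z_j$, on the event that $\|G_j\|^2\le4\theta$ and $\|\tilde V_j\|\le2\sqrt m$. This event contains $\cE$. The first term is then the absolute value of a $Cm\theta$-sub-Gaussian variable. The second is that of a centered quadratic form with squared Frobenius norm at most $16m\theta^2$ and operator norm at most $4\theta$.

The third and fourth terms come from centered diagonal quadratic forms in $X_j$, and need no conditioning. For the third, the squared Frobenius norm is at most $m\theta^2$ and the operator norm is at most $\theta$. For the fourth, they are $4m^2(1/\ell_{s-1}-1/\ell_s)\le Cm\theta$ and at most $Cm/n$. So \eqref{eq:HW} yields
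\begin{equation}\label{eq:noise}
\p\big(\cE,\ |\zeta_j|>z\big)\le C\exp\Big\{-c\min\Big(\frac{z^2}{m\theta},\frac z\theta,\frac{zn}m\Big)\Big\},\qquad z\ge\theta^{1/4}u .
\end{equation}

Take $z=\theta^{1/4}m$. By \eqref{eq:w}, the probability that $\cE$ occurs and (2) fails is at most $Cp(e^{-cm/\sqrt\theta}+e^{-cn^{1/4}})$.

Next take $z=yu$ with $y\ge\theta^{1/4}$. We have $L\le m$, and $L/\sqrt\theta\le\sqrt n$ by \eqref{eq:poly}. So each entry of the minimum in \eqref{eq:noise} is at least $yL/\sqrt\theta$. Integrating this tail and using \eqref{eq:w}, we obtain for small $\theta_0$
\[
\E[\Phi_s1_\cE]\le Cp\exp\{-cL\theta^{-1/4}\}.
\]
Since $p\le mne^L$ and $L\ge1$, Markov's inequality gives
\[
\p(\cE,\ \Phi_s>k_{s+1})\le C\theta^{-8}\exp\{2L-cL\theta^{-1/4}\}\le\theta ,
\]
again for small $\theta_0$. This deals with (1).

\medskip\noindent\emph{Conclusion.} The probability that the first failure occurs at stage $s\ge1$ is at most
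\[
\theta_s+Cp\big(e^{-cm/\sqrt{\theta_s}}+e^{-cn^{1/4}}\big).
\]
By $\log p=o(m)$ and \eqref{eq:poly}, the sum over $1\le s\le s_*$ is at most $\theta_0+o(1)$. This proves the claim.

At the last stage, (1) reads $\Phi_{s_*}\le k_{s_*+1}<1$. Every nonzero term of $\Phi_{s_*}$ exceeds $1$, so all $w_j^{s_*}$ vanish. Set
\[
A=\sqrt{n/\kappa_{s_*}}\ [U\ H_1\ \cdots\ H_{s_*}] .
\]
With probability $1-o(1)$ we also have $\rho_j^{s_*}=\|X_j\|^2/n\ge1-\omega$ for every $j$. Thus, with probability at least $1-\theta_0-o(1)$,
\[
D\le\max_j\dis(A,X_j)=\max_j\frac{|r_j^{s_*}|}{\kappa_{s_*}\rho_j^{s_*}}\le\frac{t_0+6\theta_0^{1/4}}{1-\omega}\sqrt{\frac Lm}.
\]
In part 1 we have $t_0\sqrt{L/m}=\sqrt{2(1+3\beta)vL}$ and $L=(1+o(1))\log(p/(mn))$. In part 2 we have $t_0=0$ and $L\to1$. Letting $\theta_0\to0$ and then $\beta\to0$ completes the proof.
\end{proof}

\subsection{Examples}

If $S$ has i.i.d.\ standard normal entries, then $\|SX\|^2/\|X\|^2$ is a $\chi_m^2$ variable on $\{X\ne0\}$. The failure exponent of $S/\sqrt m$ is therefore $(1+o(1))m\varepsilon^2/4$. The optimal exponent in Theorem~\ref{thm:one} is larger by the factor
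\[
\frac2{\min(\sigma^2,2)\,(1-m/n)} .
\]
This factor tends to $1$ exactly when $\sigma^2\ge2$ and $m/n\to0$. The two entry laws simulated in \cite{DPM} have $\sigma^2=2$ and $\sigma^2=5.25$. For these laws and $m/n\to0$, no matrix has a better leading exponent than the Gaussian one. Uniform entries have $\sigma^2=4/5$, and then coordinate sampling reaches the same exponent with asymptotically two fifths of the rows.

Next take Gaussian vectors, $m=n/2$ and $p=n^3$. The union bound for $S/\sqrt m$, the best data-independent matrix \eqref{eq:oblivious}, and the best matrix of all give distortions asymptotic to
\[
\sqrt{\frac{24\log n}n},\qquad\sqrt{\frac{12\log n}n},\qquad\sqrt{\frac{4\log n}n},
\]
respectively.

\section{Discussion on the range of the results}\label{sec:discussion}

Two special cases explain the assumptions. If $\sigma=0$, then $x=\pm1$, and the map $X\mapsto\sqrt n\,x_1$ has no distortion at all. More generally, if $|x^2-1|\le a<1$ almost surely, this map has distortion at most $2a/(1-a)$ on every realization. So $\varepsilon\to0$ cannot be dropped from Theorem~\ref{thm:one}, and some upper bound on $(\log p)/m$ is needed in Theorem~\ref{thm:many}.

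Theorem~\ref{thm:many} also says something about distances. The vectors $(X_{2j-1}-X_{2j})/\sqrt2$ are independent, and their entries have fourth moment $2+\sigma^2/2$. Under the hypotheses of part 1, with probability tending to one, every $A$ therefore satisfies
\[
\max_{i<j}\ \dis(A,X_i-X_j)\ge(1-o(1))\sqrt{(2+\tau^2)\Big(\frac1m-\frac1n\Big)\log\frac p{mn}} .
\]
This holds for $\sigma=0$ as well. We do not claim that this bound for distances is sharp.

Finally, suppose that $p/(mn)$ stays bounded and $\log p=o(m)$. Then $\sqrt m\,D$ is bounded in probability. Indeed, $D$ increases with $p$, and part 1 applies however slowly $p/(mn)$ diverges. Our proofs do not identify a limit in this range, and we leave the following statement unproved.

\begin{conjecture}
Under the assumptions of Section~\ref{sec:setting}, suppose that $\log p=o(m)$, that $m/n$ converges, and that $p/(mn)$ has a finite positive limit. Then $\sqrt m\,D$ converges in probability to a constant, which depends on $\mu$ only through $\sigma^2$.
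\end{conjecture}

\begin{thebibliography}{99}
\small
\bibitem{AK} N.~Alon and B.~Klartag. Optimal compression of approximate inner products and dimension reduction. \emph{FOCS}, 2017.
\bibitem{BEHW} A.~Blumer, A.~Ehrenfeucht, D.~Haussler and M.~Warmuth. Learnability and the Vapnik--Chervonenkis dimension. \emph{J. ACM} 36:929--965, 1989.
\bibitem{BLM} S.~Boucheron, G.~Lugosi and P.~Massart. \emph{Concentration Inequalities}. Oxford University Press, 2013.
\bibitem{BGK} M.~Burr, S.~Gao and F.~Knoll. Optimal bounds for Johnson--Lindenstrauss transformations. \emph{J. Mach. Learn. Res.} 19, 2018. arXiv:1803.05350.
\bibitem{DG} S.~Dasgupta and A.~Gupta. An elementary proof of a theorem of Johnson and Lindenstrauss. \emph{Random Structures Algorithms} 22:60--65, 2003.
\bibitem{CPTX} S.~de la Cerda, A.~Potechin, M.~Tulsiani and J.~Xu. Sharp phase transition for ellipsoid fitting. arXiv:2608.12415, 2026.
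\bibitem{DPM} J.~Duan, I.~Popescu and H.~Matzinger. Invariance principle of random matrix for the norm. arXiv preprint, December 2021.
\bibitem{GJ} P.~Goldberg and M.~Jerrum. Bounding the Vapnik--Chervonenkis dimension of concept classes parameterized by real numbers. \emph{Machine Learning} 18:131--148, 1995.
\bibitem{HW} D.~Haussler and E.~Welzl. $\varepsilon$-nets and simplex range queries. \emph{Discrete Comput. Geom.} 2:127--151, 1987.
\bibitem{Jain} V.~Jain. The sharp dimension bound in the Johnson--Lindenstrauss lemma. arXiv:2608.13782, 2026.
\bibitem{JW} T.~S.~Jayram and D.~Woodruff. Optimal bounds for Johnson--Lindenstrauss transforms and streaming problems with subconstant error. \emph{ACM Trans. Algorithms} 9(3):26, 2013.
\bibitem{JL} W.~Johnson and J.~Lindenstrauss. Extensions of Lipschitz mappings into a Hilbert space. \emph{Contemp. Math.} 26:189--206, 1984.
\bibitem{KMN} D.~Kane, R.~Meka and J.~Nelson. Almost optimal explicit Johnson--Lindenstrauss families. \emph{RANDOM}, 628--639, 2011.
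\bibitem{KR} J.~H.~Kim and J.~Roche. Covering cubes by random half cubes, with applications to binary neural networks. \emph{J. Comput. System Sci.} 56:223--252, 1998.
\bibitem{KS} F.~Koehler and Y.~Sohn. Universality and sharp thresholds for ellipsoid fitting. arXiv:2608.27372, 2026.
\bibitem{LN16} K.~G.~Larsen and J.~Nelson. The Johnson--Lindenstrauss lemma is optimal for linear dimensionality reduction. \emph{ICALP}, 2016. arXiv:1411.2404.
\bibitem{LN17} K.~G.~Larsen and J.~Nelson. Optimality of the Johnson--Lindenstrauss lemma. \emph{FOCS}, 2017. arXiv:1609.02094.
\bibitem{La} R.~Lata{\l}a. Tail and moment estimates for some types of chaos. \emph{Studia Math.} 135:39--53, 1999.
\bibitem{MW} T.~Misiakiewicz and G.~Wen. The sharp SAT/UNSAT phase transition in random ellipsoid fitting. arXiv:2608.10184, 2026.
\bibitem{RV} M.~Rudelson and R.~Vershynin. Hanson--Wright inequality and sub-gaussian concentration. \emph{Electron. Commun. Probab.} 18, no.~82, 2013.
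\bibitem{Sk} M.~Skorski. Random embeddings with optimal accuracy. arXiv:2101.00029, 2021.
\bibitem{Ver} R.~Vershynin. \emph{High-Dimensional Probability}. Cambridge University Press, 2018.
\bibitem{Wa} H.~Warren. Lower bounds for approximation by nonlinear manifolds. \emph{Trans. Amer. Math. Soc.} 133:167--178, 1968.
\end{thebibliography}
\end{document}
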